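\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\cto}{\stackrel{c}{\to}}
\newcommand{\gto}{\stackrel{g}{\to}}
\newcommand{\hto}{\stackrel{h}{\to}}
\newcommand{\gli}{g\mbox{-}\!\liminf\nolimits_k}
\newcommand{\gls}{g\mbox{-}\!\limsup\nolimits_k}

\begin{document}

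\title{Graphical Limits of Solution Mappings in Berge's Maximum Theorem:
a Complete Description and a Korovkin-Type Criterion for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequential form of Berge's maximum theorem due to Cotrina, Fierro and
L\'opez states that, under continuous convergence of the data, limits of
solutions are solutions. It does not say which solutions are limits. We show
that a part of the solution mapping, its core, lies in the graphical inner limit
of every approximation. This holds in separable metric spaces, with
discontinuous objectives and noncompact feasible sets. We then determine all
pairs of inner and outer limits that can occur, under both continuous and
graphical convergence of the feasible mappings. Next, we characterize the linear
spaces of perturbations that restore full graphical convergence. If the space
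separates points from compact sets, then in every problem all perturbations
outside countably many Lipschitz hypersurfaces do so. Otherwise, there is a
problem in which none does. For Lipschitzian problems with $m$ parameters, the
exact condition is separation from sets of at most $m+1$ points. For inequality
constraints, we obtain convergence for almost all data without continuity of the
feasible mapping. We apply the results to generalized Nash games and to dynamic
programming with finite or infinite horizon.
\end{abstract}

\section{Introduction}\label{sec:1}

Berge's maximum theorem~\cite{Be63} concerns the maximization of $u(\cdot,y)$
over a set $\Phi(y)$ that depends on a parameter $y$. For continuous data and
compact feasible sets, it yields a continuous value function $v$ and an upper
semicontinuous solution mapping $S$. Demand correspondences, best responses and
optimal plans are solution mappings of this kind. In practice they are computed
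from approximate data $(u^k,\Phi^k)$, so one needs to know how the resulting
$v^k$ and $S^k$ are related to $v$ and $S$.

Continuing the work of Zolezzi~\cite{Zo84} and of Lignola and
Morgan~\cite{LM92,LM97}, Cotrina, Fierro and L\'opez~\cite{CFL} proved a
sequential form of Berge's theorem in Euclidean spaces. If $u^k$ and $\Phi^k$
converge continuously, then $\gls S^k\subset S$, and $v^k$ converges continuously
under a boundedness condition \cite[Theorem~3.1]{CFL}. If $\Phi^k$ converges only
graphically, then $v^k$ hypo-converges and the outer inclusion holds along
suitable sequences of parameters \cite[Theorem~3.2]{CFL}. Neither theorem gives
an inner bound, and the examples in~\cite{CFL} show that solutions can be lost in
the limit. The noncompact versions of Berge's theorem in~\cite{FK15,FKZ13} are
one-sided as well. Inner bounds are classical in three situations: when the
maximizer is unique, when $S^k$ is enlarged to all $\varepsilon_k$-solutions with
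$\varepsilon_k\to0$ slowly enough \cite[Theorem~7.31]{RW09}, and for concave
problems whose parameter is a linear term, by Attouch's theorem~\cite{At84}.

We supply the missing half of these theorems. We define a mapping $S^\circ$, the
core of $S$, and prove that $S^\circ\subset\gli S^k$ under hypotheses weaker than
those of either theorem, provided that the approximate problems have solutions
(Theorem~\ref{thm:main}). We then describe exactly the pairs $(\gli S^k,\gls S^k)$
that arise in each of the two settings of~\cite{CFL}
(Theorem~\ref{thm:complete}). In particular, the inner bound cannot be enlarged.

We also ask which linear spaces $P$ of functions of $x$ can turn the outer
inclusion into the convergence $S^k\gto S$, when some $p\in P$ is added to the
objectives. The answer is a dichotomy (Theorem~\ref{thm:dich}). Either almost
every $p$ works in every problem, or there is a problem in which no $p$ works.
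The first case occurs exactly when $P$ separates points from compact sets. In
finite dimensions, this is the condition that characterizes Korovkin systems in
approximation theory~\cite{BL75}. We also find the exact condition for
Lipschitzian problems with $m$ parameters (Theorem~\ref{thm:lip}). Finally, for
inequality constraints, we remove the continuity of the feasible mapping for
almost all data (Theorem~\ref{thm:ineq}).

Generic stability has a long history. It includes Fort's theorem~\cite{Fo51} and
the generic well-posedness results of Ekeland and Lebourg~\cite{EL76} and of
\v{C}oban, Kenderov and Revalski~\cite{CKR89}; see~\cite{GKR26} for recent work on
supinf problems. The closest parametric result we know is due to Topalova and
Zlateva~\cite{TZ24}: for a Baire-generic perturbation, the problem is well-posed
at a residual set of parameters. Graphical convergence also involves all the
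remaining parameters, where ties may be unavoidable, and it does not follow from
generic uniqueness (Remark~\ref{rem:linear}).

Several of our tools are adapted from earlier work. The core is modelled on the
characterization of minimal usc compact-valued mappings~\cite{Ch82}. Prescribing
a solution mapping through a penalty is the idea behind inverse maximum
theorems~\cite{CF22,Ko97}. Covering an exceptional set by Lipschitz hypersurfaces
through monotonicity goes back to Zaj\'{\i}\v{c}ek~\cite{Za78}. The dimension bound
in the proof of Theorem~\ref{thm:lip} is a Lipschitz version of results of Bernard
and Contreras~\cite{Be10,BC08}.

Section~\ref{sec:2} contains the definitions and two auxiliary results. The
theorems are proved in Section~\ref{sec:3} and applied to games and dynamic
programming in Section~\ref{sec:4}. Section~\ref{sec:5} discusses their scope.

\section{Notation and preliminaries}\label{sec:2}

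Throughout, $X$ and $Y$ are nonempty separable metric spaces, and products carry
the maximum metric. A point belongs to $\liminf_kC_k$ (resp.\ $\limsup_kC_k$) if
each of its neighborhoods meets $C_k$ for all large $k$ (resp.\ for infinitely
many $k$). Both limits are closed. We write $C_k\to C$ if both equal $C$.

For $\Psi\colon Y\tos X$, let $\dom\Psi=\{y\colon\Psi(y)\ne\emptyset\}$ and
$\gph\Psi=\{(y,x)\colon x\in\Psi(y)\}$. The mapping $\Psi$ is proper if its domain
is nonempty, and osc if its graph is closed. The mappings $\cl\Psi$, $\gli\Psi^k$
and $\gls\Psi^k$ are obtained by taking the closure, the inner limit and the outer
limit of the graphs. We write $\Psi^k\gto\Psi$ if $\gph\Psi^k\to\gph\Psi$, and
$\Psi^k\cto\Psi$ if $\Psi^k(y^k)\to\Psi(y)$ whenever $y^k\to y$. The sequence
$\{\Psi^k\}$ is eventually locally bounded (elb) if $\{x^j\}$ has a convergent
subsequence whenever $k_1<k_2<\cdots$, $y^j\to y$ and $x^j\in\Psi^{k_j}(y^j)$. We
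call $\Psi$ continuous (resp.\ locally bounded) if the constant sequence converges
continuously to $\Psi$ (resp.\ is elb). In Euclidean spaces these are the notions
used in~\cite{CFL}.

For functions with values in $\overline\R$, we write $\varphi^k\cto\varphi$ if
$\varphi^k(z^k)\to\varphi(z)$ whenever $z^k\to z$. We write $\varphi^k\hto\varphi$ if
$\limsup_k\varphi^k(z^k)\le\varphi(z)$ whenever $z^k\to z$, and every $z$ has a
recovery sequence, that is, $z^k\to z$ with $\varphi^k(z^k)\to\varphi(z)$. A
condition imposed on all convergent sequences also holds along subsequences of
indices, as one sees by filling the gaps with the limit point.

By \emph{data} we mean a pair $(u,\Phi)$ with $u\colon X\times Y\to\R$ and
$\Phi\colon Y\tos X$. We put $f(x,y)=u(x,y)$ if $x\in\Phi(y)$ and $f(x,y)=-\infty$
otherwise, and
\[
v(y):=\sup_{x\in X}f(x,y),\qquad S(y):=\{x\in\Phi(y)\colon u(x,y)=v(y)\}.
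\]
The objects $f^k,v^k,S^k$ correspond to $(u^k,\Phi^k)$. For $p\colon X\to\R$, the
objects $v_p,S_p$ and $v^k_p,S^k_p$ correspond to $(u+p,\Phi)$ and $(u^k+p,\Phi^k)$.

\begin{definition}\label{def:conv}
The data $(u^k,\Phi^k)$ converge to $(u,\Phi)$
\begin{itemize}
\item \emph{jointly}, if $f^k\hto f$ on $X\times Y$;
\item \emph{fiberwise}, if $f^k(\cdot,y^k)\hto f(\cdot,y)$ whenever $y^k\to y$, and
$\dom(\gls\Phi^k)\subset\dom\Phi$.
\end{itemize}
A sequence $\{x^j\}$ is \emph{near-optimal at $y$} if there are $k_1<k_2<\cdots$ and
$y^j\to y$ such that
\begin{equation}\label{eq:near}
\alpha:=\liminf\nolimits_jf^{k_j}(x^j,y^j)\ge v(y)\quad\mbox{and}\quad\alpha>-\infty.
\end{equation}
The convergence is \emph{tight} if every near-optimal sequence has a convergent
subsequence.
\end{definition}

\begin{remark}\label{rem:source}
\begin{enumerate}
\item Fiberwise convergence implies joint convergence. If $\{\Phi^k\}$ is elb, then
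the convergence is tight. The converse fails for $u^k=u=\exp(-|x|^2)$ and
$\Phi^k=\Phi\equiv\R^n$.
\item Let $u^k\cto u$ and $\gls\Phi^k\subset\Phi$. If $(x^k,y^k)\to(x,y)$, then either
$x\in\Phi(y)$, or $x^k\notin\Phi^k(y^k)$ for all large $k$. In both cases
$\limsup_kf^k(x^k,y^k)\le f(x,y)$. Moreover, feasible points that converge to $(x,y)$
form a recovery sequence. Hence $\Phi^k\gto\Phi$ gives joint convergence, and
$\Phi^k\cto\Phi$ gives fiberwise convergence.
\item The extended-valued objectives of~\cite{CFL} are covered by passing to
$\arctan u^k$ and $\arctan u$. This does not change the solution mappings. The
original value functions are recovered by composition with the continuous
nondecreasing extension of $\tan$ to $\overline\R$, which preserves continuous
convergence and hypo-convergence.
\end{enumerate}
\end{remark}

The next proposition adapts standard arguments on hypo-convergence
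(cf.~\cite[Chapter~7]{RW09}).

\begin{proposition}\label{prop:compact}
Let $(u^k,\Phi^k)$ converge jointly and tightly to $(u,\Phi)$. Then
\begin{description}
\item[$(a)$] Every cluster point of a sequence that is near-optimal at $y$ lies in
$S(y)$, and $\alpha=v(y)$ in~\eqref{eq:near}.
\item[$(b)$] $v^k\hto v$ and $\dom S=\dom\Phi$. In particular, $v$ is finite on
$\dom\Phi$.
\item[$(c)$] If $y^j\to y\in\dom\Phi$ and $\liminf_jf(x^j,y^j)\ge v(y)$, then $\{x^j\}$
has a cluster point in $S(y)$. In particular, $S$ is compact-valued.
\end{description}
\end{proposition}

\begin{proof}
$(a)$ A cluster point $x$ exists by tightness. Each such point satisfies
$v(y)\ge f(x,y)\ge\alpha\ge v(y)$, and it is feasible because $\alpha>-\infty$.

$(b)$ Suppose that $y^k\to y$ and $\limsup_kv^k(y^k)>a>v(y)$ with $a\in\R$. Then there
are $k_1<k_2<\cdots$ and $x^j$ with $f^{k_j}(x^j,y^{k_j})>a$, contrary to~$(a)$. This
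proves the upper inequality, and it settles the case $y\notin\dom\Phi$.

Let $y\in\dom\Phi$, and take $x_i\in\Phi(y)$ with $f(x_i,y)\to v(y)$. Let
$(x_i^k,y_i^k)$ be a recovery sequence for $f$ at $(x_i,y)$. Choose $n_1<n_2<\cdots$
such that $\dist(y_i^k,y)<1/i$ and $f^k(x_i^k,y_i^k)>f(x_i,y)-1/i$ for $k\ge n_i$. Put
$(x^k,y^k)=(x_i^k,y_i^k)$ for $n_i\le k<n_{i+1}$. Then $y^k\to y$ and
$\liminf_kf^k(x^k,y^k)\ge v(y)$. Thus $v^k(y^k)\to v(y)$, and $S(y)\ne\emptyset$ by~$(a)$.

$(c)$ We may assume that every $f(x^j,y^j)$ is finite. Recovery sequences provide
$k_1<k_2<\cdots$ and points $(\tilde x^j,\tilde y^j)$ within $1/j$ of $(x^j,y^j)$ such
that $f^{k_j}(\tilde x^j,\tilde y^j)>f(x^j,y^j)-1/j$. The sequence $\{\tilde x^j\}$ is
near-optimal at $y$ and has the same cluster points as $\{x^j\}$.
\end{proof}

We allow the approximate problems to be solved inexactly, and we allow only some
of their solutions to be reported.

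\begin{definition}
Mappings $T^k\colon Y\tos X$ form a \emph{solving sequence} for $(u^k,\Phi^k)$ if
\begin{itemize}
\item for some $\varepsilon_k\to0$, we have
$T^k(y)\subset\{x\in\Phi^k(y)\colon u^k(x,y)\ge v^k(y)-\varepsilon_k\}$ for all $k$ and $y$;
\item $T^k(y^k)\neq\emptyset$ for large $k$ whenever $\{y^k\}$ converges in $Y$ and
$\{v^k(y^k)\}$ converges in $\R$.
\end{itemize}
\end{definition}

The sequence $\{S^k\}$ is solving if each $\Phi^k$ is compact-valued and each
$u^k(\cdot,y)$ is usc. For $X=\R^n$ and $\{\Phi^k\}$ elb, closed values suffice. Any
choice of a single $\varepsilon_k$-optimal point, for each $y$ with $v^k(y)$ finite,
also gives a solving sequence.

\begin{definition}
The \emph{core} $\Psi^\circ$ of $\Psi\colon Y\tos X$ is defined as follows:
$x\in\Psi^\circ(y)$ if, for all open sets $N\ni y$ and $W\ni x$, there is $y'\in N$
with $\emptyset\ne\Psi(y')\subset W$.
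\end{definition}

By definition, $\Psi^\circ$ is osc and $\Psi^\circ\subset\cl\Psi$. Also,
\begin{equation}\label{eq:anti}
\Psi_1\subset\Psi\ \mbox{ and }\ \dom\Psi_1=\dom\Psi\quad\Longrightarrow\quad
\Psi^\circ\subset\Psi_1^\circ .
\end{equation}
For a usc mapping with nonempty compact values, $\Psi=\Psi^\circ$ says that $\Psi$ is
minimal among such mappings~\cite{Ch82}.

We now describe the exceptional sets. A \emph{Lipschitz hypersurface} in a Banach
space $Z$ is a set $\{z+\psi(z)e\colon z\in Z_0\}$, where $Z_0$ is a closed linear
hyperplane, $e\notin Z_0$, and $\psi\colon Z_0\to\R$ is Lipschitz. We call a set
\emph{negligible} if countably many Lipschitz hypersurfaces cover it. Such a set is
meager, so its complement is dense. In $\R^d$ it has $\sigma$-finite
$(d-1)$-dimensional Hausdorff measure, and hence it is Lebesgue null.

\begin{proposition}\label{prop:hyper}
Let $e\in Z$ and $M\ge0$, and let $\Delta\colon Z\to\overline\R$ satisfy
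\begin{equation}\label{eq:mono}
\Delta(z')\le\Delta(z)+M\|z'-z\|,\qquad\Delta(z+te)\ge\Delta(z)+t
\qquad(z,z'\in Z,\ t\ge0).
\end{equation}
Then $\{\Delta=0\}$ is empty or a Lipschitz hypersurface.
\end{proposition}

\begin{proof}
If $\Delta$ has a zero, then $\Delta$ is finite and $M$-Lipschitz, and $e\neq0$. Let
$Z_0$ be a closed linear hyperplane not containing $e$. For $z\in Z_0$, the function
$t\mapsto\Delta(z+te)$ has exactly one zero $\psi(z)$. For $z,z'\in Z_0$,
\[
|\psi(z)-\psi(z')|\le|\Delta(z+\psi(z')e)|
=|\Delta(z+\psi(z')e)-\Delta(z'+\psi(z')e)|\le M\|z-z'\|.\qedhere
\]
\end{proof}

For fixed $e$ and $M$, property~\eqref{eq:mono} is preserved by arbitrary suprema
and infima, with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

\begin{definition}
A \emph{perturbation space} is a separable Banach space $P\neq\{0\}$ whose elements
act as continuous real functions on $X$, so that each evaluation
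$\delta_x\colon p\mapsto p(x)$ is linear and continuous. It \emph{separates} a point
$x$ from a nonempty compact set $K$ if $e(x)>\max_Ke$ for some $e\in P$. It is
\emph{separating} if this holds whenever $x\notin K$, and \emph{$r$-separating} if
it holds whenever $x\notin K$ and $K$ has at most $r$ points.
\end{definition}

If $P=\R^d$, then $p(x)=\langle p,\phi(x)\rangle$ for a continuous map
$\phi\colon X\to\R^d$. Since $\conv\phi(K)$ is compact,
\begin{equation}\label{eq:conv}
P\mbox{ separates $x$ from $K$}\quad\Longleftrightarrow\quad\phi(x)\notin\conv\phi(K).
\end{equation}
If $X$ lies in a separable Hilbert space $Z$, then $Z\times\R$, acting by
\begin{equation}\label{eq:quad}
x\mapsto\langle a,x\rangle+t\|x\|^2,\qquad(a,t)\in Z\times\R,
\end{equation}
is separating. Indeed, it contains $\|x_0\|^2-\|\cdot-x_0\|^2$ for every $x_0$.

For any perturbation space, the uniform boundedness principle shows that
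$\|\delta_x\|$ is bounded along every convergent sequence. Hence it is locally
bounded. We fix a countable base $\mathcal N$ of $Y$. We also fix a countable base
$\mathcal B$ of $X$ that contains $\emptyset$, is closed under finite unions, and
consists of sets on which $\|\delta_x\|$ is bounded. A pair $(V,O)\in\mathcal B^2$ is
\emph{separated} if there are $e\in P$ and $b\in\R$ with
\begin{equation}\label{eq:sep}
e\ge b+1\ \mbox{ on }V,\qquad e\le b-1\ \mbox{ on }O.
\end{equation}
Every pair $(V,\emptyset)$ is separated. If $P$ separates $x$ from $K$, then there is
a separated pair with $x\in V$ and $K\subset O$. To see this, scale $e$ and choose $b$
so that $e(x)>b+1$ and $\max_Ke<b-1$, and cover $K$ by finitely many members of
$\mathcal B$ contained in $\{e<b-1\}$.

\section{Main results}\label{sec:3}

We begin with a two-sided form of the sequential maximum theorem.

\begin{theorem}\label{thm:main}
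Let $(u^k,\Phi^k)$ converge jointly and tightly to $(u,\Phi)$. Let $\{T^k\}$ be a
solving sequence, and put $L=\gli T^k$ and $U=\gls T^k$. Then
\begin{description}
\item[$(a)$] $v^k\hto v$. For each $y\in\dom\Phi$, the set $S(y)$ is compact, and there
is $y^k\to y$ with $v^k(y^k)\to v(y)$ and $\emptyset\neq\limsup_kT^k(y^k)\subset S(y)$.
\item[$(b)$] $\dom(U\cap S)=\dom\Phi$ and $S^\circ\subset(U\cap S)^\circ\subset L$.
\item[$(c)$] If the convergence is fiberwise, then $v^k\cto v$ and
\[
S^\circ\subset U^\circ\subset L\subset U\subset S.
\]
The inclusion $U\subset S$ does not require tightness.
\end{description}
\end{theorem}

\begin{proof}
$(a)$ By Proposition~\ref{prop:compact}, $v^k\hto v$, the set $S(y)$ is compact, and
there is $y^k\to y$ with $v^k(y^k)\to v(y)\in\R$. For large $k$, the set $T^k(y^k)$ is
nonempty. Every sequence $x^j\in T^{k_j}(y^{k_j})$ is near-optimal at $y$. So it has
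cluster points, and all of them lie in $S(y)$.

$(b)$ The equality of domains follows from~$(a)$, and the first inclusion then
follows from~\eqref{eq:anti}. Let $x_0\in(U\cap S)^\circ(y_0)$, and let $N\ni y_0$ and
$W\ni x_0$ be open. Choose $y\in N$ with $\emptyset\ne(U\cap S)(y)\subset W$. Take
$y^k\to y$ as in~$(a)$ and $x^k\in T^k(y^k)$. Every subsequence of $\{x^k\}$ has a
cluster point in $(U\cap S)(y)\subset W$. Hence $(y^k,x^k)\in N\times W$ for all large
$k$, which proves that $x_0\in L(y_0)$.

$(c)$ Let $y^k\to y$. Recovery sequences for $f(\cdot,y)$ give
$\liminf_kv^k(y^k)\ge v(y)$. Together with~$(a)$, this gives $v^k\cto v$. If $x\in U(y)$,
then $y\in\dom\Phi$, and there are $x^j\in T^{k_j}(y^j)$ with $(x^j,y^j)\to(x,y)$. Thus
\[
f(x,y)\ge\limsup\nolimits_jf^{k_j}(x^j,y^j)\ge\liminf\nolimits_jv^{k_j}(y^j)\ge v(y)>-\infty,
\]
so $x\in S(y)$. The other inclusions follow from~$(b)$.
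\end{proof}

\begin{remark}
\begin{enumerate}
\item The statements on $v^k$ and the outer inclusions are of a standard kind, and
their proofs do not use the nonemptiness of $T^k$. By Remark~\ref{rem:source}, they
contain the convergence assertions of \cite[Theorems~3.1 and~3.2]{CFL}. The inner
bounds are the new part.
\item The hypo-convergence assumed in~$(c)$ is necessary if the values are to
converge for all Lipschitz changes of the objective. Indeed, let $\Phi$ be
compact-valued, let each $u(\cdot,y)$ be usc, and let $v_p^k\cto v_p$ for all
Lipschitz $p$. Fix $x$ and $y^k\to y$, and put $p_r=-r\dist(\cdot,x)$, as in the
Moreau--Yosida characterization of epi-convergence~\cite{At84}. Then
$v_{p_r}(y)\downarrow f(x,y)$ as $r\to\infty$, and
$\limsup_kf^k(x^k,y^k)\le v_{p_r}(y)$ for all $x^k\to x$. If $x\in\Phi(y)$, a diagonal
choice gives $r_k\to\infty$ and $x^k$ with $f^k(x^k,y^k)-r_k\dist(x^k,x)\to f(x,y)$.
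Since $v^k(y^k)\to v(y)\in\R$, this forces $x^k\to x$, and $\{x^k\}$ is a recovery
sequence.
\end{enumerate}
\end{remark}

We next show that Theorem~\ref{thm:main} and feasibility are the only restrictions
on the pair $(L,U)$, even under the hypotheses of~\cite{CFL}. Call $(u^k,\Phi^k)$ a
\emph{regular approximation} if each $u^k$ is continuous, $u^k\cto u$, each $\Phi^k$
is proper, osc and compact-valued, and $\{\Phi^k\}$ is elb. We say that it
\emph{realizes} $(L,U)$ if $\gli S^k=L$ and $\gls S^k=U$.

\begin{theorem}\label{thm:complete}
Let $u$ be continuous, and let $\Phi$ be proper, osc and locally bounded. Let
$L\subset U$ be osc mappings from $Y$ to $X$.
\begin{description}
\item[$(a)$] Let $\Phi$ be continuous. Some regular approximation with
$\Phi^k\cto\Phi$ realizes $(L,U)$ if and only if
\[
U\subset S,\qquad\dom U=\dom\Phi,\qquad U^\circ\subset L.
\]
\item[$(b)$] Let $Y$ have no isolated points. Some regular approximation with
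$\Phi^k\gto\Phi$ realizes $(L,U)$ if and only if
\[
U\subset\Phi,\qquad\dom(U\cap S)=\dom\Phi,\qquad(U\cap S)^\circ\subset L.
\]
\end{description}
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:main}, Remark~\ref{rem:source} and
$S^k\subset\Phi^k$. For sufficiency, note that the three conditions in~$(a)$ imply
those in~$(b)$. We start with a construction common to both cases.

Let $\mathcal R$ be the family of osc mappings $R$ with $L\subset R\subset U$ and
$\dom(R\cap S)=\dom\Phi$. It contains $U$. Let $z\notin\gph L$. Since $L$ is osc and
contains $(U\cap S)^\circ$, there is an open box $N\times W\ni z$, disjoint from
$\gph L$, such that no $y\in N$ satisfies $\emptyset\ne(U\cap S)(y)\subset W$. Then
$\gph U\setminus(N\times W)$ is the graph of a member of $\mathcal R$. Countably many
of these boxes cover the complement of $\gph L$. So $L$ is the intersection of a
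countable subfamily of $\mathcal R$, to which we add $U$. List this subfamily as
$R_1,R_2,\ldots$, with each member repeated infinitely often. Then $\gli R_k=L$ and
$\gls R_k=U$. Define
\[
u^k(x,y):=u(x,y)-\tfrac1k\min\{1,\dist((y,x),\gph R_k)\}.
\]
These functions are continuous and converge uniformly to $u$. For $x\in\Phi(y)$,
\begin{equation}\label{eq:pen}
u^k(x,y)\le v(y),\quad\mbox{with equality if and only if }x\in(R_k\cap S)(y).
\end{equation}

$(a)$ Take $\Phi^k=\Phi$. As $R_k\subset S$ and $\dom R_k=\dom\Phi$, we get $S^k=R_k$
from~\eqref{eq:pen}.

$(b)$ Choose a sequence $z_i=(y_i,x_i)$ in $\gph\Phi$ whose terms include dense
subsets of $\gph L$, $\gph U$ and $\gph\Phi$. Fix $k$, and let $i\le k$. If
$z_i\in\gph R_k$, put $x_i^k=x_i$. Otherwise choose $x_i^k\in(R_k\cap S)(y_i)$; in this
case $u^k(x_i^k,y_i)>u^k(x_i,y_i)$ by~\eqref{eq:pen}. Every nonempty open subset of
$Y$ is infinite. So there are distinct points $y_1^k,\ldots,y_k^k$, with
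$\dist(y_i^k,y_i)<1/k$, such that these strict inequalities persist when $y_i^k$
replaces $y_i$. Put $\Phi^k(y_i^k)=\{x_i,x_i^k\}$, and $\Phi^k(y)=\emptyset$ for all
other $y$. Then
\[
\gph S^k=\{(y_i^k,x_i^k)\colon i\le k\}.
\]

Each $x\in\Phi^k(y)$ belongs to $\Phi(y')$ for some $y'$ within $1/k$ of $y$. Hence
$\{\Phi^k\}$ is elb and $\gls\Phi^k\subset\Phi$. Since $(y_i^k,x_i)\to z_i$ for each $i$,
we obtain $\Phi^k\gto\Phi$.

Likewise, every point of $\gph S^k$ is within $1/k$ of $\gph R_k$, so
$\gli S^k\subset L$ and $\gls S^k\subset U$. If $z_i\in\gph L$, then
$(y_i^k,x_i)\in\gph S^k$ for all $k\ge i$. If $z_i\in\gph U$, the same holds for
infinitely many $k$. The reverse inclusions follow by density.
\end{proof}

\begin{corollary}\label{cor:core}
In either case of Theorem~\ref{thm:complete}, $S^\circ$ is the smallest inner limit
that occurs. In case~$(a)$, $S^k\gto S$ holds for every regular approximation with
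$\Phi^k\cto\Phi$ if and only if $S=S^\circ$.
\end{corollary}

\begin{proof}
The pair $(S^\circ,\cl S)$ satisfies the conditions of Theorem~\ref{thm:complete}.
In case~$(a)$ this uses $\cl S=S$, which is Theorem~\ref{thm:main}$(c)$ for constant
data. The rest follows from Theorem~\ref{thm:main}.
\end{proof}

We turn to the perturbations that make every solution a limit.

\begin{definition}
An element $p$ of a perturbation space is \emph{stabilizing} for $(u,\Phi)$ if
$S_p\subset\gli T^k$ for all data converging jointly and tightly to $(u+p,\Phi)$
and all their solving sequences $\{T^k\}$.
\end{definition}

If $p$ is stabilizing and the convergence is also fiberwise, then $T^k\gto S_p$ by
Theorem~\ref{thm:main}$(c)$. In particular, for real-valued objectives, the
hypotheses of \cite[Theorem~3.1$(c)$]{CFL} then give
\[
v_p^k\cto v_p\qquad\mbox{and}\qquad S_p^k\gto S_p .
\]
Moreover, arbitrary single-valued selections of $S^k_p$ converge graphically to the
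whole of $S_p$.

\begin{proposition}\label{prop:key}
Let $P$ be a perturbation space and let $(u,\Phi)$ be arbitrary data. There is a
negligible set $E\subset P$ such that $p\notin E$ is stabilizing provided that
\begin{equation}\label{eq:local}
\begin{array}{c}
\mbox{for all $y$ and $x\in S_p(y)$, the space $P$ separates $x$}\\
\mbox{from every nonempty compact subset of $S_p(y)\setminus\{x\}$.}
\end{array}
\end{equation}
\end{proposition}

\begin{proof}
For each separated pair $(V,O)$, each $N\in\mathcal N$ and each $\lambda\in\mathbb Q$,
define
\[
\Delta(p):=\sup_{\substack{(x,y)\in V\times N\\ f(x,y)>\lambda}}\ \
\inf_{x'\in O\cap\Phi(y)}\big[u(x,y)+p(x)-u(x',y)-p(x')\big].
\]
As a function of $p$, each bracket satisfies~\eqref{eq:mono}, with $e$
from~\eqref{eq:sep} and $M$ twice a bound for $\|\delta_x\|$ on $V\cup O$. Hence so does
$\Delta$. Let $E$ be the union of the zero sets of these countably many functions.
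It is negligible by Proposition~\ref{prop:hyper}.

Let $p\notin E$ satisfy~\eqref{eq:local}, and consider data converging jointly and
tightly to $(u+p,\Phi)$. By Theorem~\ref{thm:main}$(b)$, it suffices to prove
$S_p\subset S_p^\circ$. Let $x_0\in S_p(y_0)$ and let $W\ni x_0$ be open. The set
$K=S_p(y_0)\setminus W$ is compact by Proposition~\ref{prop:compact}$(c)$.
By~\eqref{eq:local}, there is a separated pair $(V,O)$ with $x_0\in V$ and
$K\subset O$. Choose $V_j\in\mathcal B$ and $N_j\in\mathcal N$, with diameters tending to
zero, such that $x_0\in V_j\subset V$ and $y_0\in N_j$. Choose rationals
$\lambda_j<f(x_0,y_0)$ converging to $f(x_0,y_0)$.

Let $\Delta_j$ correspond to $(V_j,O)$, $N_j$ and $\lambda_j$. The point $(x_0,y_0)$
shows that $\Delta_j(p)\ge0$. As $p\notin E$, we have $\Delta_j(p)>0$. So there is
$(x^j,y^j)\in V_j\times N_j$ with $f(x^j,y^j)>\lambda_j$ at which the infimum is
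positive. It follows that $S_p(y^j)\cap O=\emptyset$. Also $S_p(y^j)\neq\emptyset$, by
Proposition~\ref{prop:compact}$(b)$, and
\[
v_p(y^j)\ge\lambda_j+p(x^j)\to v_p(y_0).
\]
Suppose that there is $z^j\in S_p(y^j)\setminus W$ for infinitely many $j$. These
points lie outside the open set $W\cup O$. By Proposition~\ref{prop:compact}$(c)$
they have a cluster point in $S_p(y_0)\subset W\cup O$, which is impossible. Thus
$\emptyset\ne S_p(y^j)\subset W$ for large $j$. Since $y^j\to y_0$, we conclude that
$x_0\in S_p^\circ(y_0)$.
\end{proof}

\begin{theorem}\label{thm:dich}
Let $P$ be a perturbation space on $X$.
\begin{description}
\item[$(a)$] If $P$ is separating, then for every $Y$ and all data $(u,\Phi)$, every
$p$ outside a negligible subset of $P$ is stabilizing.
\item[$(b)$] If $P$ is not separating, then there are a space $Y$, a constant
compact-valued mapping $\Phi^k=\Phi$, and continuous functions $u^k$ converging
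uniformly to $u$, such that
\[
S_p\not\subset\gls S_p^k\qquad\mbox{for every }p\in P.
\]
In particular, no $p$ is stabilizing. If $\dim P<\infty$, one can take $Y=\R$.
\end{description}
\end{theorem}

\begin{proof}
$(a)$ Condition~\eqref{eq:local} holds for every $p$, so Proposition~\ref{prop:key}
applies.

$(b)$ There are a nonempty compact set $K$ and $x_0\notin K$ such that
$e(x_0)\le\max_Ke$ for all $e\in P$. Let $y\mapsto\gamma_y$ be a continuous map of $Y$
onto $P$. We may take the identity on $Y=P$, or a space-filling curve on $Y=\R$ if
$\dim P<\infty$. Put
\begin{equation}\label{eq:bad}
\begin{gathered}
\Phi\equiv K\cup\{x_0\},\qquad u(x,y)=-\gamma_y(x),\\
u^k(x,y)=u(x,y)-\tfrac1k\min\{1,\dist(x,K)\}.
\end{gathered}
\end{equation}
The function $u$ is continuous because $\|\delta_x\|$ is locally bounded. Taking
$e=p-\gamma_y$, we see that $S_p^k(y)\subset K$ for all $p$, $y$ and $k$. On the other
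hand, $x_0\in S_p(y)$ whenever $p-\gamma_y$ is constant on $K\cup\{x_0\}$. For every $p$
this happens at some $y$.
\end{proof}

The example in~$(b)$ uses many parameters or a rough dependence on one parameter.
When both are excluded, a dichotomy still holds, and the condition depends on the
number of parameters. For $P=\R^d$ and $Y=\R^m$, call the data \emph{Lipschitzian}
if $(p,y)\mapsto v_p(y)$ is finite and locally Lipschitz. This holds, for example,
if $\Phi$ is a constant nonempty compact set and $u$ is continuous and locally
Lipschitz in $y$, uniformly for feasible $x$.

\begin{theorem}\label{thm:lip}
Let $P=\R^d$ be a perturbation space on $X$, and let $Y=\R^m$ with $m\ge0$.
\begin{description}
\item[$(a)$] If $P$ is $(m+1)$-separating, then for all Lipschitzian data, every $p$
outside a set of $\sigma$-finite $(d-1)$-dimensional Hausdorff measure is
stabilizing.
\item[$(b)$] Otherwise, there are Lipschitzian data, with $\Phi$ a constant finite
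set and $u$ continuous and linear in $y$, for which no $p$ is stabilizing.
\end{description}
\end{theorem}

\begin{proof}
$(a)$ Let $F$ be the set of $p$ such that $\conv\phi(S_p(y))$ has dimension greater
than $m$ for some $y$. Every $p\notin F$ satisfies~\eqref{eq:local}. Indeed, suppose
that $\phi(x)\in\conv\phi(K)$ with $K\subset S_p(y)\setminus\{x\}$. By Carath\'eodory's
theorem in an affine space of dimension at most $m$, we can replace $K$ by a subset
with at most $m+1$ points. This contradicts the hypothesis, by~\eqref{eq:conv}. In
view of Proposition~\ref{prop:key}, it remains to bound the size of $F$. We may
assume that $d\ge m+1$, since otherwise $F$ is empty.

Fix a projection $\pi$ of $\R^d$ onto $m+1$ of its coordinates, a closed ball
$B\subset\R^{m+1}$ with rational center $z$ and rational radius $\rho>0$, and an
integer $r\geq1$. Put
\[
A:=\{(p,y)\in[-r,r]^{d+m}\colon B\subset\pi(\conv\phi(S_p(y)))\}.
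\]
A convex set of dimension at least $m+1$ has a projection of this kind with
nonempty interior. So $F$ is covered by the images of the countably many sets $A$
under $(p,y)\mapsto p$.

Write $(p,y)=(a,w)$, where $a=\pi(p)$ and $w$ consists of $y$ and the remaining
$d-m-1$ coordinates of $p$. Thus $w\in\R^{d-1}$. Put
$\theta(a,w)=v_p(y)-\langle z,a\rangle$, and let $M$ be a Lipschitz constant of
$\theta$ on the cube. For $x\in S_p(y)$ and any $a'$,
\[
\theta(a',w)\ge\theta(a,w)+\langle a'-a,\pi(\phi(x))-z\rangle .
\]
This inequality passes to convex combinations of the vectors $\pi(\phi(x))$. Hence
$(a,w)\in A$ implies $\theta(a',w)\ge\theta(a,w)+\rho|a'-a|$. Adding these inequalities
for two points $(a,w),(a',w')\in A$ gives
\[
2\rho|a-a'|\le[\theta(a',w)-\theta(a',w')]+[\theta(a,w')-\theta(a,w)]\le2M|w-w'|.
\]
So $a$ is a Lipschitz function of $w$ on $A$. The image of $A$ in $P$ is therefore a
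Lipschitz image of a bounded subset of $\R^{d-1}$, and it has finite
$(d-1)$-dimensional measure.

$(b)$ By~\eqref{eq:conv}, there are a set $K$ with at most $m+1$ points and
$x_0\notin K$ such that $\phi(x_0)\in\conv\phi(K)$. The vectors $\phi(x)-\phi(x_0)$,
$x\in K$, are linearly dependent, so their span $D$ has dimension at most $m$. Let
$y\mapsto\gamma_y$ be a linear map of $\R^m$ onto $D$, and use the data~\eqref{eq:bad}.
They are Lipschitzian, since $v_p(y)$ is a maximum of finitely many linear
functions. Given $p$, choose $y$ such that $\gamma_y$ is the orthogonal projection of
$p$ onto $D$. Then $p-\gamma_y$ is constant on $K\cup\{x_0\}$, and we conclude as in
Theorem~\ref{thm:dich}$(b)$.
\end{proof}

\begin{corollary}\label{cor:dim}
Let $X=\R^n$ and $Y=\R^m$ with $m,n\ge1$. The least dimension of a perturbation
space that contains a stabilizing element for all data is $n+1$. The same is true
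if only Lipschitzian data are considered.
\end{corollary}

\begin{proof}
The space~\eqref{eq:quad} is separating and has dimension $n+1$. Conversely, by
Theorem~\ref{thm:lip}$(b)$, a space with the stated property is $2$-separating. So
$\phi$ is injective, and no point of $\phi(X)$ is the midpoint of two others. If
$d\le n$, regard $\phi$ as a map into $\R^n$. By invariance of domain its image is
open, a contradiction.
\end{proof}

\begin{remark}\label{rem:linear}
\begin{enumerate}
\item Linear perturbations are $1$-separating, so they suffice when there is no
parameter. They fail already for $u(x,y)=xy$ and $\Phi\equiv[-1,1]$. After adding
$ax$, the solution is unique for every $y\ne-a$. But at $y=-a$ the solution set is
$[-1,1]$, while the core is $\{-1,1\}$. By Corollary~\ref{cor:core}, no $a$ is
stabilizing.
\item For compact $X$ and finite-dimensional $P$, condition~\eqref{eq:conv} shows
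that $P$ is separating exactly when $\phi$ is injective and every $\phi(x)$ is an
extreme point of $\conv\phi(X)$. This is \v{S}a\v{s}kin's condition for $P$ and the
constants to form a Korovkin system; see~\cite{BL75}.
\item Whole hypersurfaces of exceptional perturbations occur. Let $P$ be the
space~\eqref{eq:quad} on $\R^n$, and let $d=n+1$. As $P$ contains no nonzero
constant, there are points $x_0,\ldots,x_d$ such that $\ell_i(p)=p(x_0)-p(x_i)$,
$1\le i\le d$, are coordinates on $P$. Let $Y\subset\R^d$ be the graph of any Lipschitz
function on $\R^{d-1}$ that is nonincreasing in each variable. Take
$\Phi\equiv\{x_0,\ldots,x_d\}$ and a continuous $u$ with $u(x_0,y)=0$ and $u(x_i,y)=y_i$.
If $\ell(p)\in Y$, then $x_0\in S_p(\ell(p))$. However, $x_0$ is never the only
solution, since no $y\in Y$ is smaller than $\ell(p)$ in every coordinate. Hence
$S_p\ne S_p^\circ$.
\end{enumerate}
\end{remark}

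So far, full convergence has required fiberwise convergence of the data. For
nonconvex inequality constraints, this can fail in a way that no small
perturbation repairs. Our last theorem covers that case. Given
$u,c\colon X\times Y\to\R$, $\Omega\colon Y\tos X$ and $p,q\in P$, put
\[
\Phi_q(y):=\{x\in\Omega(y)\colon c(x,y)+q(x)\le0\},
\]
and let $v_{p,q},S_{p,q}$ correspond to $(u+p,\Phi_q)$. Finitely many constraints are
included by taking $c$ to be their maximum.

\begin{theorem}\label{thm:ineq}
Let $P$ be separating and contain the constants. There is a negligible set
$E\subset P\times P$, depending only on $(u,c,\Omega)$, with the following property. Let
$(p,q)\notin E$, $u^k\cto u+p$, $c^k\cto c+q$ and $\Omega^k\cto\Omega$. Suppose that the
mappings $\Phi^k(y)=\{x\in\Omega^k(y)\colon c^k(x,y)\le0\}$ form an elb sequence. Then
\[
v^k\hto v_{p,q}\qquad\mbox{and}\qquad T^k\gto\cl S_{p,q}
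\]
for every solving sequence $\{T^k\}$.
\end{theorem}

\begin{proof}
Write $\tilde u=u+p$ and $\tilde c=c+q$. For each separated pair $(V,O)$ and each
$N\in\mathcal N$, define
\[
\Delta(p,q):=\sup_{\substack{y\in N\\ x\in V\cap\Omega(y)}}
\min\Big\{-\tilde c(x,y),\ \inf_{x'\in O\cap\Omega(y)}
\max\{\tilde u(x,y)-\tilde u(x',y),\ \tilde c(x',y)\}\Big\}.
\]
Since $P$ contains the constants, we may take $b=0$ in~\eqref{eq:sep}. The three
affine functions of $(p,q)$ in this formula then satisfy~\eqref{eq:mono} in the
direction $(e,-e)$, with a common constant $M$. Hence so does $\Delta$. Let $E$ be the
union of the zero sets of all these functions $\Delta$. It is negligible. Fix
$(p,q)\notin E$, and write $\Phi=\Phi_q$ and $S=S_{p,q}$.

We first show that $\Phi^k\gto\Phi$. The outer inclusion follows by passing to the
limit in the constraints. Call $x\in\Omega(y)$ strictly feasible at $y$ if
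$\tilde c(x,y)<0$. Such a point belongs to $\liminf_k\Phi^k(y^k)$ for every $y^k\to y$.
If $N\times V$ meets $\gph\Phi$ and $O=\emptyset$, then $\Delta(p,q)\ge0$, and so
$\Delta(p,q)>0$. Thus the strictly feasible pairs are dense in $\gph\Phi$, and the inner
inclusion follows.

By Remark~\ref{rem:source}, Theorem~\ref{thm:main} now applies. It gives
$v^k\hto v_{p,q}$, $\dom S=\dom\Phi$ and $S^\circ\subset\gli T^k$. Let $R(y)$ be the set of
$x\in\Phi(y)$ such that $\tilde u(x,y)\ge\tilde u(x',y)$ for every $x'$ that is strictly
feasible at $y$. Clearly $S\subset R$. We also have $\gls T^k\subset R$. Indeed, let
$x^j\in T^{k_j}(y^j)$ with $(x^j,y^j)\to(x,y)$. Then $x\in\Phi(y)$. A strictly feasible
$x'$ is a limit of points $z^j\in\Phi^{k_j}(y^j)$, and we can pass to the limit in
$u^{k_j}(x^j,y^j)\ge u^{k_j}(z^j,y^j)-\varepsilon_{k_j}$.

We claim that $R\subset S^\circ$. Let $x_0\in R(y_0)$ and let $W\ni x_0$ be open. Apply
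Proposition~\ref{prop:compact}$(c)$ to the data $(0,\Phi^k)$. It shows that every
sequence $z^j\in\Phi(y^j)$ with $y^j\to y_0$ has a cluster point in $\Phi(y_0)$. In
particular, $\Phi(y_0)\setminus W$ is compact. Choose a separated pair $(V,O)$ with
$x_0\in V$ and $\Phi(y_0)\setminus W\subset O$. The same cluster property gives
$\Phi(N)\subset W\cup O$ for all sufficiently small $N\in\mathcal N$ containing $y_0$. For
such $N$, the point $(x_0,y_0)$ shows that $\Delta(p,q)\ge0$, and so $\Delta(p,q)>0$.
Hence there are $y\in N$ and $x\in\Phi(y)$ with $\tilde u(x,y)>\tilde u(x',y)$ for all
$x'\in O\cap\Phi(y)$. Therefore $\emptyset\ne S(y)\subset\Phi(y)\setminus O\subset W$, which
proves the claim.

We have obtained $\gls T^k\subset R\subset S^\circ\subset\gli T^k$, so $T^k\gto S^\circ$.
Finally, $S\subset S^\circ\subset\cl S$ and $S^\circ$ is osc. Thus $S^\circ=\cl S$.
\end{proof}

\begin{remark}
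The closure cannot be omitted, and hypo-convergence cannot be replaced by
continuous convergence. Take $\Omega\equiv X=\{0,1\}$, $Y=\R$, $u(x,y)=x$, $c(0,y)=-1$
and $c(1,y)=y$. For all small $(p,q)$, we have $S_{p,q}(y)=\{1\}$ if $y\le-q(1)$ and
$S_{p,q}(y)=\{0\}$ otherwise. So $S_{p,q}$ is not osc, and $v_{p,q}$ is discontinuous.
The mapping $\Phi_q$ is also discontinuous, so \cite[Theorem~3.1]{CFL} applies to
none of these problems.
\end{remark}

\section{Applications}\label{sec:4}

We return to the two models studied in \cite[Section~4]{CFL}.

\subsection{Best responses in generalized Nash equilibrium problems}

Consider finitely many players. Given the strategies $x_{-\nu}$ of the others,
player $\nu$ maximizes $\theta_\nu(\cdot,x_{-\nu})$ over
$\{x_\nu\in K_\nu\colon c_\nu(x_\nu,x_{-\nu})\le0\}$, where $K_\nu\subset\R^{n_\nu}$ is
nonempty and compact. Let $\theta_\nu^k\cto\theta_\nu$ and $c_\nu^k\cto c_\nu$, where all
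functions are real-valued and continuous. Unlike \cite[Theorem~4.1]{CFL}, we make no
assumption on the convergence of the feasible mappings.

Let $P_\nu$ be spanned by $1$, the coordinates of $x_\nu$, and $|x_\nu|^2$. We add
$p_\nu\in P_\nu$ to $\theta_\nu$ and $\theta_\nu^k$, and we add $q_\nu\in P_\nu$ to $c_\nu$ and
$c_\nu^k$. Let $S_\nu$ and $S_\nu^k$ be the resulting best response mappings, with
graphs regarded as sets of strategy profiles. The equilibrium set of the $k$th game
is $\mathrm{GNEP}^k=\bigcap_\nu\gph S_\nu^k$.

\begin{theorem}
For Lebesgue almost every $(p_\nu,q_\nu)_\nu$, we have $S_\nu^k\gto\cl S_\nu$ for all
$\nu$, and
\[
\limsup\nolimits_k\mathrm{GNEP}^k\subset\bigcap\nolimits_\nu\cl(\gph S_\nu).
\]
The exceptional set does not depend on the approximating games.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:ineq} to each player, with $\Omega^k=\Omega\equiv K_\nu$. By
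compactness, the feasible mappings are elb and $\{S_\nu^k\}$ is a solving sequence.
The outer limit of an intersection is contained in the intersection of the outer
limits.
\end{proof}

\subsection{Optimal plans in dynamic programming models}

Let the state space $K\subset\R^m$ be nonempty and compact. Let the horizon be
$H\in\mathbb N\cup\{\infty\}$ and the discount factor be $\beta\in(0,1]$, with $\beta<1$
if $H=\infty$. Let $r^k$ be continuous return functions converging uniformly to $r$ on
$K\times K$. Let $\Gamma_k,\Gamma\colon K\tos K$ be nonempty-valued and osc, with
$\Gamma_k\cto\Gamma$. Denote by $Z$ the Hilbert space of sequences $a=(a_j)_{j=1}^H$ in
$\R^m$ with $\|a\|^2=\sum_j\beta^{j-1}|a_j|^2<\infty$. For $(a,t)\in Z\times\R$ and an
initial state $y_0$, we maximize
\[
\sum_{j=1}^H\beta^{j-1}\big[r(y_{j-1},y_j)+\langle a_j,y_j\rangle+t|y_j|^2\big]
\quad\mbox{subject to }y_j\in\Gamma(y_{j-1})\mbox{ for all }j.
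\]
Let $\mu(y_0)$ be the value and $\Lambda(y_0)\subset K^H$ the set of optimal plans.
Define $\mu^k$ and $\Lambda^k$ from $r^k$ and $\Gamma_k$ in the same way. For finite $H$,
convergence of the values and the outer inclusion are proved in
\cite[Theorem~4.2]{CFL}.

\begin{theorem}
For every $(a,t)$, we have $\mu^k\cto\mu$ and
\[
\Lambda^\circ\subset\gli\Lambda^k\subset\gls\Lambda^k\subset\Lambda.
\]
Moreover, $\Lambda^k\gto\Lambda$ for all $(a,t)$ outside a negligible subset of
$Z\times\R$ that does not depend on $\{r^k\}$ or $\{\Gamma_k\}$.
\end{theorem}

\begin{proof}
The norm of $Z$ induces the product topology on $X=K^H$, so $X$ is compact. The
objectives are continuous and converge uniformly on $X\times K$. The sets
$\Phi^k(y_0)$ of feasible plans are closed, and hence compact. Let $y_0^k\to y_0$.
Passing to the limit in each constraint gives $\limsup_k\Phi^k(y_0^k)\subset\Phi(y_0)$.
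Given $(y_j)\in\Phi(y_0)$, choose $y_j^k$ recursively as a point of
$\Gamma_k(y_{j-1}^k)$ nearest to $y_j$. By induction, $y_j^k\to y_j$ for every $j$. Thus
$\Phi^k\cto\Phi$. Now apply Theorems~\ref{thm:main}$(c)$ and~\ref{thm:dich}$(a)$ with the
space~\eqref{eq:quad}.
\end{proof}

\section{Conclusions}\label{sec:5}

In the sequential form of Berge's theorem, the solutions that survive every
approximation are exactly those in the core, and Theorem~\ref{thm:complete} lists
all inner and outer limits that can occur. Whether a linear space of perturbations
restores full convergence in every problem is decided by a separation property of
that space alone. For inequality constraints, perturbing the constraints as well
removes the need for a continuous feasible mapping.

The results on perturbations are qualitative, and the exceptional set may contain
$p=0$. For a given continuous problem, Corollary~\ref{cor:core} decides whether it
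does. Graphical convergence of best responses also does not imply inner convergence
of equilibrium sets, and we make no claim about the latter.

\end{document}
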